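\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{\Large Buffer States and Controllability of Continuum Ensembles of Markov Chains over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an ensemble of continuous-time Markov chains on a common finite digraph, indexed by an infinite compact metric space and driven by one control input. The rate of each edge is a combination of finitely many positive continuous functions of the parameter, the same functions on every edge, and the coefficients are the controls. The controls are nonnegative, so the method of Lie extension is unavailable. We determine when the ensemble can be steered, approximately and uniformly, to every continuous profile of distributions supported on a given set $W$ of at least two states. This is possible if and only if the functions separate points and $W$ is a \emph{proper} subset of the set of vertices that are reachable from every vertex. For a strongly connected digraph and separating functions, one buffer state, left empty by the target, is therefore necessary and sufficient. We also determine what further buffer states gain. If the digraph is strongly connected, the parameter is a scalar gain in $[1,2]$, and there are $k\ge1$ buffer states, then the logarithm of the worst-case effort needed to reach an $L$-Lipschitz profile ($L\ge1$) within a small error $\epsilon$ is $(L/\epsilon)^{1/k}$, up to constants and a factor $\log^{1/k}(1/\epsilon)$. As an application, we obtain a rendezvous theorem for ensembles of formation systems with attractive interactions.
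\end{abstract}

\section{Introduction}\label{sec:intro}

A large population of Markov chains is often controlled through a signal that reaches all of its members at once. Robots that switch between tasks at broadcast rates are one example~\cite{EDKB}, and molecules whose transitions are driven by a common light field are another. When the members respond differently to the signal, one may hope to exploit the differences, so that one signal takes each member to a target of its own. This is the question of ensemble controllability.

Chen~\cite{Chen} asked how the topology of a network governs the controllability of a continuum of such networks. He considered formations of $N$ agents in $\R^n$ whose dynamics are generated by zero-row-sum matrices. He proved approximate path-controllability over nondegenerate configurations when the digraph is strongly connected and $N>n+1$, under mild conditions on the parameterization. He also named ensembles of continuous-time Markov chains as a further use of his analysis. His proof produces Lie brackets from inputs of both signs. In a Markov chain, however, a negative input is a negative transition rate. In a formation it is a repulsive interaction. We solve here the controllability problem in which such inputs are forbidden.

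{\em Ensemble of Markov chains.} Let $G=(V,E)$ be a digraph on $V=\{1,\ldots,N\}$, and let $A_{ij}:=e_ie_j^\top-e_ie_i^\top$. Throughout the paper, $\Sigma$ is an infinite compact metric space and $\rho_1,\ldots,\rho_r:\Sigma\to(0,\infty)$ are continuous {\bf parameterization functions}. The distribution of chain-$\sigma$ is a row vector that obeys
\begin{equation}\label{eq:sys}
\dot p_\sigma(t)=p_\sigma(t)\sum_{ij\in E}\sum_{s=1}^r u_{ij,s}(t)\rho_s(\sigma)A_{ij},\qquad u_{ij,s}(t)\ge0,\quad \sigma\in\Sigma .
\end{equation}
The generators have the same form as those in~\cite{Chen}. With the sign constraint, every nonzero input contracts volume in the probability simplex, and no later input can undo the contraction.

{\em Outline of contribution.} We fix a set $W$ of $m\ge2$ states on which the targets are supported. We call the other $k=N-m$ states {\bf buffer states}. They may hold mass while the input acts, but the target gives them none.

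{\em (i)} Without a buffer state, controllability fails for every digraph. The profiles that can be reached from a common initial distribution form a nowhere dense set (Proposition~\ref{prop:nowhere}).

{\em (ii)} One buffer state removes the obstruction. If $G$ is strongly connected and the $\rho_s$ separate points, then every continuous profile supported on $W\subsetneq V$ can be approximated uniformly. The buffer can be any vertex, and the input need not depend on the initial profile. Theorem~\ref{thm:main} gives the necessary and sufficient condition for an arbitrary digraph.

{\em (iii)} The number of buffer states determines the cost. Let $G$ be strongly connected, let $\Sigma=[1,2]$, and let the only parameterization function be $\sigma$ itself. For a fixed small tolerance, the worst-case effort for $L$-Lipschitz targets is $\exp(\Theta(L^{1/k}))$ as $L\to\infty$. Theorem~\ref{thm:cost} also gives the dependence on the tolerance, up to a logarithmic factor in the exponent. Any strongly connected digraph, even a directed cycle, thus attains the same exponent $1/k$ as the complete digraph.

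{\em Literature review.} Lie algebraic conditions for ensemble controllability were developed by Li and Khaneja~\cite{LK}, by Agrachev, Baryshnikov and Sarychev~\cite{ABS}, and by Chen~\cite{Chen,ChenS}. These works use inputs of both signs. For a single chain with nonnegative rates, controllability was proved by Elamvazhuthi, Deshmukh, Kawski and Berman~\cite{EDKB}. Owen, Kolchinsky and Wolpert~\cite{OKW} count the hidden states needed to implement one stochastic matrix when all rates can be chosen freely. Their problem involves no parameter. A single chain needs no hidden state to reach a distribution, so the obstruction in {\em (i)} comes from the ensemble.

The closest methods come from inference with finite memory. Cover~\cite{Cover} showed that time-varying rules with a few states can test the bias of a coin. In the coin problem, Brody and Verbin~\cite{BV} and Steinberger~\cite{St} proved limits on read-once branching programs. A program of fixed width $N$ and length $l$ cannot detect a bias below order $(\log l)^{-(N-2)}$~\cite{St}; see also~\cite{CGR}. Matching programs come from alternating read-once formulas such as those of Amano~\cite{Am}. These results correspond to separating two parameter values ($m=2$) in discrete time, with no constraining digraph.

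We take two ideas from that literature. Our threshold functions are alternating formulas. Our lower bound removes one state at a time by means of collisions and interleaved restrictions, as in~\cite{BV,St}. The new ingredients are the realization of such formulas on every strongly connected digraph at the price of one vertex per level, the synthesis of arbitrary profiles, and a determinant bound with exponent $N-m$ for every $m$.

{\em Organization of the paper.} Section~\ref{sec:def} fixes notation. Section~\ref{sec:main} states the results and sketches their proofs. Section~\ref{sec:buffer} shows what buffer states can implement, and Section~\ref{sec:volume} proves the determinant bound. Section~\ref{sec:analysis} derives the results from these two tools. The paper closes with conclusions and an appendix.

\section{Definitions and notations}\label{sec:def}

The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $G$.

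{\em 1. Vectors and matrices.} Distributions are row vectors, and $\Delta_W$ is the set of distributions supported on $W\subseteq V$. The column of ones is $\1$. The norm of a row vector is its $\ell^1$-norm, and the norm of a matrix is the largest norm of its rows. Absolute values of matrices and inequalities between matrices are entrywise. A {\bf generator} is a zero-row-sum matrix with nonnegative off-diagonal entries. We use three elementary estimates:
\begin{align}
\Big\|\prod_t P_t-\prod_t P'_t\Big\|&\le\sum_t\|P_t-P'_t\| &&\text{for stochastic } P_t,P'_t,\label{eq:tele}\\
\|e^{Q}-e^{Q'}\|&\le\|Q-Q'\| &&\text{for generators } Q,Q',\label{eq:duh}\\
\Big\|\prod_t(I+B_t)-e^{\sum_tB_t}\Big\|&\le2\beta^2 &&\text{if } \beta:=\sum_t\|B_t\|\le1.\label{eq:prod}
\end{align}
They follow from telescoping, Duhamel's formula, and power series, respectively. The matrix of all $m\times m$ minors of $P$ is denoted by $P^{(m)}$. The Cauchy--Binet formula reads $(PP')^{(m)}=P^{(m)}P'^{(m)}$.

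{\em 2. Directed graph.} Digraphs have no self-loops. The {\bf root set} $V^*$ of $G$ consists of the vertices that are reachable from every vertex. If it is nonempty, then it induces a strongly connected subgraph and no edge leaves it. We have $V^*=V$ exactly when $G$ is strongly connected.

{\em 3. Random maps.} For a map $F$ between finite sets, $\rk F$ is the size of its image, and $[F]$ is the matrix with a one at $(x,F(x))$ for each $x$ and zeros elsewhere. The {\bf mean} of a random map is the stochastic matrix $\EE[F]$. A random map has {\bf independent coordinates} if the values $F(x)$ are independent. Every stochastic matrix $P$ is the mean of such a map, and multilinearity of determinants then gives
\begin{equation}\label{eq:KM}
P^{(m)}=\EE\big([F]^{(m)}\big).
\end{equation}
This is a form of the Karlin--McGregor identity~\cite{KM}. Each row of $[F]^{(m)}$ has at most one nonzero entry, equal to $\pm1$, and $[F]^{(m)}=0$ if $\rk F<m$. In particular, $\|P^{(m)}\|\le1$.

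{\em 4. Functions of the parameter.} We write $\rho:=(\rho_1,\ldots,\rho_r)$. The $\rho_s$ {\bf separate points} if $\rho$ is injective. A {\bf profile} is a continuous map $\Sigma\to\Delta_V$. Profiles carry the uniform metric.

{\em 5. Control system.} An input is {\bf admissible} if its components are nonnegative and integrable. By rescaling time, we take the time interval to be $[0,1]$. The stochastic matrix $\Phi_\sigma(u)$ is defined by $p_\sigma(1)=p_\sigma(0)\Phi_\sigma(u)$. The {\bf effort} of $u$ is
$$|u|:=\int_0^1\sum_{ij,s}u_{ij,s}(t)\,dt.$$
It equals the time needed to run the input under the constraint $\sum u_{ij,s}\le1$.

\section{Controllability of Markov chains}\label{sec:main}

\subsection{Controllability of a single Markov chain}

Suppose for a moment that there is only one parameter value. If $G$ is strongly connected, then nonnegative rates steer any strictly positive distribution exactly to any other, in any positive time~\cite[Theorem~IV.3]{EDKB}. Approximate steering is simpler still. One chooses constant rates whose stationary distribution is the target, and lets the chain relax.

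Constant rates do not suffice for an ensemble. When $r=1$, the parameter only changes the speed of relaxation, and all chains have the same stationary distribution.

\subsection{Controllability of an ensemble of Markov chains}

\begin{definition}
System~\eqref{eq:sys} is {\bf approximately ensemble controllable onto} $W$ if, for every initial profile, every continuous $\pi:\Sigma\to\Delta_W$ and every $\epsilon>0$, there is an admissible input such that $\|p_\sigma(1)-\pi(\sigma)\|<\epsilon$ for all $\sigma\in\Sigma$.
\end{definition}

Recall that $\Sigma$ is infinite and compact, and that the $\rho_s$ are positive and continuous. The first main result is the following.

\begin{theorem}\label{thm:main}
Let $G$ be any digraph and let $W\subseteq V$ have at least two elements. The following are equivalent:
\begin{enumerate}
\item[(a)] System~\eqref{eq:sys} is approximately ensemble controllable onto $W$.
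\item[(b)] For every continuous $\pi:\Sigma\to\Delta_W$ and every $\epsilon>0$, there is an admissible input $u$ such that
\begin{equation}\label{eq:reset}
\|\Phi_\sigma(u)-\1\pi(\sigma)\|\le\epsilon,\qquad\forall\sigma\in\Sigma .
\end{equation}
\item[(c)] The functions $\rho_s$ separate points, and $W$ is a proper subset of $V^*$.
\end{enumerate}
\end{theorem}

The need for a proper subset comes from the next fact. It also rules out approximate path-controllability over the open simplex, the analogue of the property established in~\cite{Chen} for signed inputs.

\begin{proposition}\label{prop:nowhere}
Let $G$ be any digraph with $N\ge2$, and let $p\in\Delta_V$. The profiles $\sigma\mapsto p\Phi_\sigma(u)$, with $u$ admissible, form a nowhere dense subset of the space of all profiles.
\end{proposition}

We next consider the cost of control in the basic case of a scalar gain. Let $\mathcal E(L,\epsilon)$ be the supremum, over all $L$-Lipschitz maps $\pi:[1,2]\to\Delta_W$, of the infimum of $|u|$ over the admissible inputs that satisfy~\eqref{eq:reset}.

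\begin{theorem}\label{thm:cost}
Let $G$ be strongly connected, $\Sigma=[1,2]$, $r=1$ and $\rho_1(\sigma)=\sigma$. Suppose that $|W|\ge2$ and $k:=N-|W|\ge1$. There are constants $c,C,\epsilon_0>0$, depending only on $G$, such that for all $L\ge1$ and $0<\epsilon\le\epsilon_0$,
$$
c\left(\frac{L}{\epsilon\log(1/\epsilon)}\right)^{1/k}\le\log\mathcal E(L,\epsilon)\le C\left(\frac{L\log(1/\epsilon)}{\epsilon}\right)^{1/k}.
$$
The lower bound remains true if the input only has to work for one given initial distribution, common to all chains.
\end{theorem}

We now return to the ensemble formation system of~\cite{Chen}, with attractive interactions only:
\begin{equation}\label{eq:form}
\dot x_{\sigma,i}=\sum_{j:\,ij\in E}\sum_{s=1}^r u_{ij,s}(t)\rho_s(\sigma)(x_{\sigma,j}-x_{\sigma,i}),\qquad x_{\sigma,i}\in\R^n,\quad u_{ij,s}\ge0 .
\end{equation}
The agents cannot leave their initial convex hull, so we ask where in it they can meet. The threshold $N>n+1$ of~\cite{Chen} appears again.

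\begin{corollary}\label{cor:form}
Let $G$ be strongly connected and let the $\rho_s$ separate points. Suppose that the initial positions in~\eqref{eq:form} are continuous in $\sigma$, and that agents $1,\ldots,n+1$ span a nondegenerate simplex $S_\sigma$ for every $\sigma$.

If $N>n+1$, then for every continuous choice $y(\sigma)\in S_\sigma$ and every $\epsilon>0$, one admissible input brings all agents of every system-$\sigma$ within $\epsilon$ of $y(\sigma)$. If $N=n+1$ and the initial positions do not depend on $\sigma$, this fails for some $y$ and $\epsilon$.
\end{corollary}

\begin{proof}
Let $X_\sigma$ be the matrix with rows $x_{\sigma,i}^\top$. Then $X_\sigma(1)=\Phi_\sigma(\check u)X_\sigma(0)$, where $\check u(t):=u(1-t)$. If $N>n+1$, apply Theorem~\ref{thm:main}(b) with $\pi(\sigma)$ the barycentric coordinates of $y(\sigma)$. If $N=n+1$, the first row of $\Phi_\sigma(\check u)$ consists of the barycentric coordinates of $x_{\sigma,1}(1)$, and Proposition~\ref{prop:nowhere} applies.
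\end{proof}

{\em Sketch of Proof.} The proofs of the two theorems have three components.
\begin{itemize}
\item {\em Complementation.} An input on one edge leaves behind a fraction $e^{-\langle\xi,\rho\rangle}$ of the mass. We send an empty vertex around the digraph so that this remainder is delivered to another state and everything else returns to its place. Each buffer state thus exchanges the fraction that is kept with the fraction that is moved. This operation takes the place of the Lie bracket.
\item {\em Relaxation.} One complementation gives effective rates that are positive sums of exponentials. Such sums are not dense among positive functions, but their ratios are, and a stationary distribution depends only on ratios. With $k$ complementations, effort $e^{O(M)}$ gives thresholds of width $M^{-k}$.
\item {\em Loss of volume.} The last part of an input either flattens the $(m-1)$-dimensional volumes in the simplex or is the whole input. We show that this part can barely distinguish gains closer than $(\log|u|)^{-(N-m)}$. The final distributions of $m$ such chains are therefore almost linearly dependent.
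\end{itemize}

\section{Stochastic semigroup and buffer states}\label{sec:buffer}

For $i\ne j$ and $\psi\in[0,1]$, let
$$T_{ij}(\psi):=I+(1-\psi)A_{ij}.$$
This matrix keeps a fraction $\psi$ of the mass at $i$ and moves the rest to $j$. Since $A_{ij}^2=-A_{ij}$, we have
$$T_{ij}(\psi)T_{ij}(\psi')=T_{ij}(\psi\psi')\qquad\text{and}\qquad e^{xA_{ij}}=T_{ij}(e^{-x}).$$

\begin{definition}[Gates and words]
A {\bf gate of depth $0$} is either the function $0$, of size $1$, or a function $e^{-\langle\xi,\rho\rangle}$ with $\xi\in[0,\infty)^r$, of size $1+\sum_s\xi_s$. A {\bf gate of depth $j+1$} is a nonempty finite product $\prod_a(1-\psi_a)$, where the $\psi_a$ are gates of depth $j$. Its size is the sum of their sizes.

A {\bf word} is a finite product of matrices $T_{ij}(\psi)$ with $ij\in E$ and $\psi$ of depth $0$. Its size is the sum of the sizes of its gates.
\end{definition}

Sizes refer to a given expression. The constants $0$ and $1$ are gates of size $1$ at every depth. Two matrices $P,P'$ {\bf agree on} $W$ if $pP=pP'$ for all $p\in\Delta_W$. The main result of the section is the following.

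\begin{theorem}\label{thm:gates}
Let $G$ be strongly connected, $|W|\ge2$ and $k=N-|W|$. There is a strongly connected digraph $H$ on $W$ with the following property. For every edge $ij$ of $H$ and every gate $\psi$ of depth $k$ and size $S$, there is a word of size at most $CS$ that agrees with $T_{ij}(\psi)$ on $W$ for all $\sigma\in\Sigma$.
\end{theorem}

The digraph $H$ need not be a subgraph of $G$.

\begin{example}
Let $G$ be the cycle with edges $12,23,31$, and let $W=\{1,2\}$. Applying $T_{23}(\phi)$, $T_{12}(0)$ and $T_{31}(0)$ in turn gives
\begin{align*}
(p_1,p_2,0)&\mapsto(p_1,\ \phi p_2,\ (1-\phi)p_2)\mapsto(0,\ p_1+\phi p_2,\ (1-\phi)p_2)\\
&\mapsto((1-\phi)p_2,\ p_1+\phi p_2,\ 0).
\end{align*}
A second lap with $\phi=0$ exchanges the first two entries. The six factors together agree with $T_{21}(1-\phi)$ on $W$. For $\phi=e^{-\xi\rho_1}$, the slower chains move more mass than the faster ones.
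\end{example}

\subsection{Tours of an empty vertex}

\begin{lemma}\label{lem:tour}
Let $H'$ be a strongly connected digraph on $W\cup\{v\}$, where $v\notin W$ and $|W|\ge2$. There is a strongly connected digraph $H$ on $W$ with the following property. For every edge $ij$ of $H$, there are edges $f_1,\ldots,f_d$ of $H'$ and an index $a$ such that
$$T_{f_1}(0)\cdots T_{f_{a-1}}(0)\,T_{f_a}(\phi)\,T_{f_{a+1}}(0)\cdots T_{f_d}(0)$$
agrees with $T_{ij}(1-\phi)$ on $W$ for all $\phi\in[0,1]$.
\end{lemma}

\begin{proof}
Choose a sequence $v=y_0,y_1,\ldots,y_l=v$ that visits every vertex and is such that each $f_t:=y_ty_{t-1}$ is an edge of $H'$. Place a token named $i$ on each $i\in W$. In move $t$, slide the token on $y_t$ to the empty vertex $y_{t-1}$, so that $y_t$ becomes empty. After $l$ moves, the tokens occupy $W$ in some order. By repeating the sequence, we may assume that every token is back on its own vertex. Extend the moves periodically.

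Let $z_t$ be the token slid in move $t$. The sequence $(z_t)$ has period $l$. It contains every token, because every vertex becomes empty at some time. Let $H$ have the edge $z_tz_{t+1}$ whenever $z_t\ne z_{t+1}$. After consecutive repetitions are deleted, $z_1,\ldots,z_{l+1}$ is a closed walk through all vertices of $H$. Hence $H$ is strongly connected.

Let $ij=z_az_{a+1}$ with $1\le a\le l$, and take $d=2l$. Let each token carry the mass that starts on its vertex. The matrix $T_{f_t}(0)$ performs move $t$. In move $a$, a fraction $\phi$ of the mass of token $i$ is left behind on $y_a$. Move $a+1$ slides token $j$ onto $y_a$, where it collects this mass, and leaves no mass on $y_{a+1}$. The remaining moves return all tokens to their own vertices. The net effect is to move a fraction $\phi$ of the mass at $i$ to $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gates}}

\begin{proof}[Proof of Theorem~\ref{thm:gates}]
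We use induction on $k$. For $k=0$, take $H=G$. For $k\ge1$, choose $v\notin W$. The induction hypothesis gives a digraph $H'$ on $W':=W\cup\{v\}$, and Lemma~\ref{lem:tour} gives $H$.

Let $\psi=\prod_a(1-\psi_a)$, with each $\psi_a$ of depth $k-1$. Then $T_{ij}(\psi)=\prod_aT_{ij}(1-\psi_a)$. By the lemma, the $a$th factor agrees on $W$ with a product of a bounded number of matrices $T_f(0)$ and one matrix $T_f(\psi_a)$, where $f$ ranges over edges of $H'$. Each of these preserves $\Delta_{W'}$ and, by the induction hypothesis, agrees on $W'$ with a word of proportional size. The concatenation of these words proves the theorem.
\end{proof}

We also need to pass from words to inputs.

\begin{lemma}\label{lem:real}
Let $B(\sigma)$ be a word of size $S$, and let $0<\epsilon<1$. There is an admissible input $u$ such that $\|\Phi_\sigma(u)-B(\sigma)\|\le\epsilon$ for all $\sigma$ and $|u|\le S+S\log(2S/\epsilon)/\min\rho_1$. Moreover, for each $w\in V^*$, the matrix $\1e_w^\top$ is a word of size $N-1$.
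\end{lemma}

\begin{proof}
A factor $T_{ij}(e^{-\langle\xi,\rho\rangle})$ is produced exactly with effort $\sum_s\xi_s$. Replace each factor $T_{ij}(0)$ by $T_{ij}(e^{-x\rho_1})$, where $x=\log(2S/\epsilon)/\min\rho_1$. There are at most $S$ such factors, and each changes by at most $\epsilon/S$. Now apply~\eqref{eq:tele}. For the last claim, take a spanning tree directed toward $w$ and apply $T_{ij}(0)$ along its edges, in order of decreasing distance from $w$.
\end{proof}

\section{Coalescent maps and loss of volume}\label{sec:volume}

In this section $G$ is arbitrary, $2\le m\le N$, and constants depend only on $N$. We prove the following bound on the volume spanned by the final distributions of $m$ nearby chains.

\begin{theorem}\label{thm:volume}
There is a constant $C_0=C_0(N)$ with the following property. Let $u$ be admissible, $p\in\Delta_V$, $|W|=m$ and $0<\delta\le1$. Let $\sigma_1,\ldots,\sigma_m\in\Sigma$ satisfy
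$$|\log\rho_s(\sigma_a)-\log\rho_s(\sigma_1)|\le\delta\qquad\text{for all } a \text{ and } s.$$
Define the $m\times m$ matrix $Y(a,w):=(p\Phi_{\sigma_a}(u))(w)$, $w\in W$, and let $y_w:=\max_aY(a,w)$. For an integer $J\ge1$, put
$$\tau:=\max\big\{2^J,\ 3|u|\max_s\rho_s(\sigma_1)\big\},\qquad\eta:=C_0\,\delta J(\log\tau)^{N-m}.$$
If $\eta\le1$, then
\begin{equation}\label{eq:volume}
|\det Y|\le(7/8)^J+\eta\prod_{w\in W}(y_w+2^{-J}).
\end{equation}
\end{theorem}

When $m=N$, the number $\eta$ does not depend on the input.

\subsection{Coalescent sequences}

\begin{definition}
A random map $F$ between finite sets, with mean $P$, is {\bf coalescent} if
$$\PP\big(F(x)=y,\ F(x')=y'\big)\le P(x,y)P(x',y')\qquad\text{whenever } x\ne x' \text{ and } y\ne y'.$$
\end{definition}

Maps with independent coordinates are coalescent, and these include deterministic maps. A composition of independent coalescent maps is coalescent. Indeed, two points with distinct final images have distinct intermediate images, and one sums the product of the two defining inequalities over those images. Summing the definition over $y\ne y'$ also gives
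\begin{equation}\label{eq:overlap}
\PP\big(F(x)=F(x')\big)\ge\sum_yP(x,y)P(x',y).
\end{equation}

A {\bf coalescent sequence of width} $N$ consists of independent coalescent maps $F_t:S_{t-1}\to S_t$, $1\le t\le l$, between sets of $N$ elements. Let $P_t$ be the mean of $F_t$, and let $\chi_t$ be the probability that $F_t$ is not injective. A {\bf perturbation} is a sequence of zero-row-sum matrices $\dot P_t$ with $|\dot P_t|\le P_t$.

For an interval $K=\{a,\ldots,a'\}$ of indices, let
$$F_K:=F_{a'}\circ\cdots\circ F_a,\qquad P_K:=P_a\cdots P_{a'},\qquad D_K:=\sum_{t\in K}P_a\cdots P_{t-1}\dot P_tP_{t+1}\cdots P_{a'}.$$
Thus $D_K$ is the derivative of $P_K$ in the direction of the perturbation. We omit the subscript when $K$ is the whole index set. Finally, let $Z$ be the largest number of pairwise disjoint intervals $K$ with $\rk F_K<m$. It is a random variable.

\begin{lemma}\label{lem:blocks}
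The indices can be partitioned into consecutive intervals $B_1,\ldots,B_b$, called blocks, such that:
\begin{enumerate}
\item[(i)] $b\le1+2N^2\sum_t\chi_t$;
\item[(ii)] for $i<b$, the map $F_{B_i}$ is not injective with probability at least $c_N:=1-e^{-1/(2N^2)}$;
\item[(iii)] $|D_{B_i}|\le4NP_{B_i}$ for all $i$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. The next result is the central estimate. Its division of the blocks into residue classes follows Steinberger~\cite{St}. The variable $Z$ allows the induction to stop at width $m$.

\begin{proposition}\label{prop:sens}
For a perturbed coalescent sequence of width $N\ge m$, any $\tau\ge\max\{2,\sum_t\chi_t\}$, any $\lambda\ge0$ and all $x,y$,
\begin{equation}\label{eq:sens}
|D(x,y)|\le C(\log\tau)^{N-m}\Big[(1+\lambda)P(x,y)+\EE(Z-\lambda)_++\frac1\tau\Big].
\end{equation}
\end{proposition}

\begin{proof}
We fix $m$ and use induction on $N$. Take the blocks of Lemma~\ref{lem:blocks}. Then $b\le3N^2\tau$ and
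\begin{equation}\label{eq:leib}
D=\sum_{i=1}^bP_{B_1}\cdots P_{B_{i-1}}D_{B_i}P_{B_{i+1}}\cdots P_{B_b}.
\end{equation}
Suppose that $N=m$. Then $Z$ is at least the number of noninjective blocks, so $\EE Z\ge c_N(b-1)$. It follows that $|D|\le4NbP\le C(1+\EE Z)P$. This gives~\eqref{eq:sens}, because $\EE Z\le\lambda+\EE(Z-\lambda)_+$ and $P(x,y)\le1$.

Now let $N>m$. Choose an integer $\ell$ with $2\le\ell\le C\log\tau$ and $b(1-c_N)^{\ell-1}\le\tau^{-2}$. Write $D=\sum_{\mu=1}^\ell D_\mu$, where $D_\mu$ collects the terms of~\eqref{eq:leib} with $i\equiv\mu\pmod\ell$. It suffices to bound each $D_\mu$ by the right-hand side of~\eqref{eq:sens} with exponent $N-1-m$.

{\em Freezing.} Fix $\mu$. Call the blocks with $i\equiv\mu$ live, and let $v$ be their number. Condition on the values $\omega$ of the maps in all other blocks. Define $P^\omega$ and $D^\omega_\mu$ by replacing $P_{B_i}$ with $[F_{B_i}]$ for those other blocks. By independence, $P=\EE P^\omega$ and $D_\mu=\EE D_\mu^\omega$. Each live block contributes at most $4NP^\omega$ to $|D^\omega_\mu|$. This settles the case $v\le2$, so assume that $v\ge3$.

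For $1\le i<v$, let $g_i$ be the composed map of the gap between the $i$th and $(i+1)$st live blocks. Each gap consists of $\ell-1$ blocks, none of which is $B_b$. Let $\Omega$ be the event that no $g_i$ is injective. By Lemma~\ref{lem:blocks}(ii), its complement has probability at most $\tau^{-2}$. The complement therefore contributes at most $4Nb\tau^{-2}\le C/\tau$ to $|D_\mu(x,y)|$.

{\em Reducing the width.} Fix $\omega\in\Omega$, and choose sets $S'_i$ of $N-1$ elements that contain the images of the $g_i$. For $2\le i\le v-1$, let $F'_i:S'_{i-1}\to S'_i$ be the map of the $i$th live block, restricted to $S'_{i-1}$ and followed by $g_i$. Given $\omega$, these maps form a coalescent sequence of width $N-1$ with at most $3N^2\tau$ terms. The derivatives of the live blocks induce derivatives of their means. By Lemma~\ref{lem:blocks}(iii), these equal $4N$ times a perturbation.

Let $P'$, $D'$ and $Z'$ refer to this new sequence. There are stochastic matrices $P_{\rm in}$ and $P_{\rm out}$ such that $P^\omega=P_{\rm in}P'P_{\rm out}$, and the live blocks other than the first and the last contribute exactly $P_{\rm in}D'P_{\rm out}$ to $D_\mu^\omega$.

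We claim that $Z'\le2Z$. Suppose that $F'_{j}\circ\cdots\circ F'_i$ has rank less than $m$. Since $S'_{i-1}$ contains the image of $g_{i-1}$, the original composition from the start of gap $i-1$ to the end of gap $j$ also has rank less than $m$. Given $Z'$ disjoint intervals of the new sequence, keep the first, the third, and so on. The corresponding intervals of the original sequence are disjoint, which proves the claim.

Apply the induction hypothesis with $3N^2\tau$ in place of $\tau$ and $2\lambda$ in place of $\lambda$. We have $(Z'-2\lambda)_+\le2(Z-\lambda)_+$, and the entries of $P_{\rm in}\1\1^\top P_{\rm out}$ are at most $N$. After adding $8NP^\omega$ for the first and last live blocks, we obtain
$$
|D^\omega_\mu(x,y)|\le C(\log\tau)^{N-1-m}\Big[(1+\lambda)P^\omega(x,y)+\EE\big((Z-\lambda)_+\mid\omega\big)+\frac1\tau\Big].
$$
Taking the expectation over $\omega\in\Omega$ completes the proof.
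\end{proof}

\subsection{Proof of Theorem~\ref{thm:volume}}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
{\em Discretization.} Cut $[0,1]$ into intervals on each of which the effort is small. On each interval, apply the components of $u$ one after another, with the same integrals. The total effort is unchanged. On each interval the propagator changes by a quantity of second order in the effort there. By~\eqref{eq:tele}, the new propagators converge to $\Phi_\sigma(u)$ as the cutting is refined. Inequality~\eqref{eq:volume} passes to the limit, so we may assume that
$$\Phi_\sigma(u)=P_1^{\rho(\sigma)}\cdots P_l^{\rho(\sigma)},\qquad P_t^\varrho:=T_{i_tj_t}(e^{-h_t\varrho_{s_t}}),\qquad\sum_th_t=|u|.$$
Here $\varrho$ ranges over the box $\mathcal B:=\{\varrho:|\log\varrho_s-\log\rho_s(\sigma_1)|\le\delta\text{ for all }s\}$, and we may assume that $h_t\varrho_{s_t}\le1/4$ on $\mathcal B$.

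Under $\PP_\varrho$, let the maps $F_t:V\to V$ be independent. With probability $\chi_t=1-e^{-h_t\varrho_{s_t}}$, the map $F_t$ sends $i_t$ to $j_t$ and fixes all other states. Otherwise it is the identity. It has independent coordinates and mean $P_t^\varrho$. Moreover, $\chi_t\le1/4$ and $\sum_t\chi_t\le\tau$.

{\em Windows.} For an interval $K$, let $\beta(K):=\max_{\varrho\in\mathcal B}\PP_\varrho(\rk F_K<m)$. The empty interval has $\beta=0$, and adding one index increases $\beta$ by at most $1/4$. Starting from the last index and moving backward, close a window as soon as its $\beta$ is at least $1/4$. Stop when $J$ windows have been closed or when the indices run out. In the latter case, any leftover indices form one more window. There are at most $J$ windows, and each has $\beta\le1/2$.

Let $K$ be either one window or the union of all of them. We bound its variable $Z$ under any $\PP_\varrho$. Within one window, the largest number $Z_i$ of disjoint intervals of rank less than $m$ is found by scanning forward and closing an interval as soon as its rank drops below $m$. The closing times are stopping times. After each of them, another occurs with probability at most $1/2$. Hence $\PP_\varrho(Z_i\ge j)\le2^{-j}$, which gives $\EE_\varrho(3/2)^{Z_i}\le2$.

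The $Z_i$ are independent, and $Z\le J+\sum_iZ_i$. Thus $\EE_\varrho(3/2)^Z\le3^J$. Since $x_+\le(3/2)^x$ for all real $x$,
\begin{equation}\label{eq:tail}
\EE_\varrho(Z-5J)_+\le3^J(2/3)^{5J}\le2^{-J}.
\end{equation}

{\em Comparison of parameters.} Join $\varrho,\varrho'\in\mathcal B$ by a path $\varrho(\theta)$, $0\le\theta\le1$, that is affine in logarithmic coordinates. We have $xe^{-x}\le\min\{e^{-x},1-e^{-x}\}$ for $0\le x\le1$. Hence the matrices $(2\delta)^{-1}\partial_\theta P_t^{\varrho(\theta)}$ form a perturbation. Proposition~\ref{prop:sens} with $\lambda=5J$, together with~\eqref{eq:tail} and $\tau\ge2^J$, gives
$$\big|\partial_\theta\log\big(P_K^{\varrho(\theta)}(x,y)+2^{-J}\big)\big|\le C\delta J(\log\tau)^{N-m}=C\eta/C_0.$$
Take $C_0\ge2C$ and put $\eta':=2C\eta/C_0\le1$. Integration yields
\begin{equation}\label{eq:compare}
|P_K^{\varrho'}(x,y)-P_K^{\varrho}(x,y)|\le\eta'\big(P_K^{\varrho}(x,y)+2^{-J}\big),\qquad\forall\varrho,\varrho'\in\mathcal B .
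\end{equation}

{\em Contraction.} Let $K$ be a closed window, and let $\varrho^*$ attain $\beta(K)$. By~\eqref{eq:KM}, independence, and the Cauchy--Binet formula,
$$\big\|(P_K^{\varrho^*})^{(m)}\big\|=\big\|\EE_{\varrho^*}\big([F_K]^{(m)}\big)\big\|\le\PP_{\varrho^*}(\rk F_K\ge m)\le3/4 .$$
By~\eqref{eq:compare}, the entries of $P_K^{\rho(\sigma_1)}$ and $P_K^{\varrho^*}$ differ by at most $2\eta'$. If $C_0$ is large enough, it follows that $\|(P_K^{\rho(\sigma_1)})^{(m)}\|\le7/8$.

{\em Conclusion.} Let $K$ be the union of the windows, and let $K_0$ consist of the earlier indices. Define
$$\tilde Y(a,w):=\big(pP_{K_0}^{\rho(\sigma_a)}P_K^{\rho(\sigma_1)}\big)(w).$$
If $K_0$ is empty, then $\tilde Y$ has equal rows and $\det\tilde Y=0$. Otherwise there are $J$ closed windows. In that case $\det\tilde Y$ is a minor of the product of a stochastic matrix with $P_K^{\rho(\sigma_1)}$, so $|\det\tilde Y|\le(7/8)^J$.

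By~\eqref{eq:compare}, $|\tilde Y(a,w)-Y(a,w)|\le\eta'(y_w+2^{-J})$. Expanding the determinants gives
$$|\det\tilde Y-\det Y|\le m!\,2^m\eta'\prod_{w\in W}(y_w+2^{-J}).$$
For $C_0$ large enough, $m!\,2^m\eta'\le\eta$. This proves~\eqref{eq:volume}.
\end{proof}

\section{Analysis of the ensemble system}\label{sec:analysis}

\subsection{Relaxation and positive approximation}

Let $H$ be the digraph of Theorem~\ref{thm:gates}. Fix a closed walk in $H$ through all vertices, and let $c_{ij}$ be the number of times it uses the edge $ij$. For a vector $g\in(0,\infty)^W$, define a generator and a distribution in $\Delta_W$ by
$$Q_g:=\sum_{ij}c_{ij}g_iA_{ij},\qquad q_g(i):=\frac{1/g_i}{\sum_{j\in W}1/g_j}.$$

\begin{lemma}\label{lem:mix}
We have $q_gQ_g=0$. If all $g_i\ge1$, then $\|pe^{tQ_g}-q_g\|\le Ce^{-ct}$ for all $p\in\Delta_W$ and $t\ge0$, with constants independent of $g$.
\end{lemma}

\begin{proof}
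The walk enters and leaves each vertex equally often, which gives the first claim. For the second, divide $g$ by its smallest entry. This only slows the chain and does not change $q_g$. We may thus assume that $g_w=1$ for some $w$.

The probabilities of the successive jumps do not depend on $g$. All holding rates are at least $1$, and the holding rate at $w$ is at most $C$. From any state, the chain therefore follows a fixed path to $w$ before time $1$, and stays there until time $1$, with probability at least $c$. Hence $e^{Q_g}$ contracts distances in $\Delta_W$ by the factor $1-c$.
\end{proof}

The next lemma replaces the Stone--Weierstrass theorem, which would require coefficients of both signs. As in P\'olya's theorem on positive forms~\cite{Po}, a common multiplier makes the coefficients positive.

\begin{lemma}\label{lem:approx}
Suppose that the $\rho_s$ separate points. Let $g_i$, $i\in W$, be positive continuous functions on $\Sigma$, and let $\eta>0$. There are a continuous function $f:\Sigma\to(0,\eta]$ and finite nonempty lists $\Xi_i$ of vectors in $[0,\infty)^r$, with repetitions allowed, such that
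$$\Big|\frac1{f(\sigma)}\sum_{\xi\in\Xi_i}e^{-\langle\xi,\rho(\sigma)\rangle}-g_i(\sigma)\Big|\le\eta,\qquad\forall\sigma\in\Sigma,\ i\in W.$$
\end{lemma}

\begin{proof}
Identify $\Sigma$ with the compact set $\rho(\Sigma)\subset(0,\infty)^r$, and let $|\cdot|$ be the Euclidean norm. Choose $d>0$ such that $|g_i(x)-g_i(x')|\le\eta/3$ whenever $|x-x'|\le2d$. Choose $\theta_1,\ldots,\theta_l\in\Sigma$ such that every point of $\Sigma$ is within $d$ of one of them. For $M>0$, let
$$\omega_a(x):=\frac{e^{-M|x-\theta_a|^2}}{\sum_{a'}e^{-M|x-\theta_{a'}|^2}}=\frac{e^{-M|\theta_a|^2}e^{2M\langle\theta_a,x\rangle}}{f_0(x)},$$
where $f_0$ is positive, continuous and independent of $a$. The weights with $|x-\theta_a|>2d$ sum to at most $le^{-3Md^2}$. We can thus fix $M$ such that $|\sum_a\omega_ag_i(\theta_a)-g_i|\le2\eta/3$ on $\Sigma$.

Approximate the numbers $g_i(\theta_a)e^{-M|\theta_a|^2}$ by positive rationals $n_{ia}/n_0$ so closely that
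$$\Big|\frac{\sum_an_{ia}e^{2M\langle\theta_a,x\rangle}}{n_0f_0(x)}-g_i(x)\Big|\le\eta\qquad\text{on }\Sigma.$$
Multiply the numerator and the denominator by $e^{-\lambda\sum_sx_s}$. For large $\lambda$, the vectors $\xi_a:=\lambda\1-2M\theta_a$ are nonnegative, and the new denominator $f$ is at most $\eta$. Let $\Xi_i$ contain $n_{ia}$ copies of each $\xi_a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the obstruction.

\begin{proof}[Proof of Proposition~\ref{prop:nowhere}]
Let $\pi$ be a profile, let $0<\epsilon<1$, and let $\sigma_*$ be an accumulation point of $\Sigma$. The distributions $q_a:=(1-\epsilon)\pi(\sigma_*)+\epsilon e_a^\top$, $1\le a\le N$, are the rows of a matrix with determinant $\epsilon^{N-1}$.

Apply Theorem~\ref{thm:volume} with $m=N$, choosing first $J$ large and then $\delta$ small. We obtain an open neighborhood $U$ of $\sigma_*$ such that $|\det Y|\le\epsilon^{N-1}/2$ for all $\sigma_1,\ldots,\sigma_N\in U$ and all admissible inputs. Shrink $U$ so that $\|\pi-\pi(\sigma_*)\|\le\epsilon$ on it.

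Choose distinct points $\sigma_a\in U$ and continuous functions $\varphi_a:\Sigma\to[0,1]$ with disjoint supports in $U$ and $\varphi_a(\sigma_a)=1$. The profile $\pi':=\pi+\sum_a\varphi_a(q_a-\pi)$ is within $3\epsilon$ of $\pi$, and $\pi'(\sigma_a)=q_a$. It violates the determinant bound, so it is not in the closure of the reachable profiles. That closure therefore has empty interior.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It is clear that (b) implies (a).

Assume (a). Two chains with the same value of $\rho$ and the same initial distribution have the same trajectory. Since $|W|\ge2$, the $\rho_s$ must separate points. Taking point masses as constant initial and target profiles shows that every $w\in W$ is reachable from every vertex. Thus $W\subseteq V^*$. If $W=V^*$, then chains that start in $W$ evolve on the subgraph induced by $W$. Proposition~\ref{prop:nowhere}, applied to that subgraph, contradicts (a). Hence (c) holds.

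Assume (c). By Lemma~\ref{lem:real}, it suffices to approximate $\1\pi$ by a word. We begin the word by gathering all mass at a vertex of $W$, and from then on we use only the subgraph induced by $V^*$. After enlarging $W$, we may therefore assume that $G$ is strongly connected and $k=1$. After a small change of $\pi$, we may also assume that its entries $\pi_i$, $i\in W$, are everywhere positive. Put $g_i:=1/\pi_i\ge1$, so that $q_{g(\sigma)}=\pi(\sigma)$.

For small $\eta>0$, take $f$ and $\Xi_i$ from Lemma~\ref{lem:approx}, and let
$$B:=\prod_{ij}\prod_{\xi\in\Xi_i}\big(I+e^{-\langle\xi,\rho\rangle}A_{ij}\big)^{c_{ij}},$$
with the factors in any fixed order. Each factor is a power of $T_{ij}(1-e^{-\langle\xi,\rho\rangle})$, whose argument is a gate of depth $1$. By Theorem~\ref{thm:gates}, every power of $B$ agrees on $W$ with a word. By~\eqref{eq:prod} and~\eqref{eq:duh},
$$\|B(\sigma)-e^{f(\sigma)Q_{g(\sigma)}}\|\le C'\eta f(\sigma),$$
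where $C'$ depends on $G$ and $\pi$ but not on $\eta$.

Choose $t_*$ such that the bound in Lemma~\ref{lem:mix} is at most $\epsilon$ for $t\ge t_*$. Then fix $\eta\le1$ with $C'\eta(t_*+1)\le\epsilon$. Let $R(\sigma):=\lceil t_*/f(\sigma)\rceil$ and $R:=\max_\sigma R(\sigma)$. By~\eqref{eq:tele}, the matrix $B(\sigma)^{R(\sigma)}$ sends every distribution in $\Delta_W$ to within $2\epsilon$ of $\pi(\sigma)$. The same holds for $B(\sigma)^R$, because the first $R-R(\sigma)$ factors preserve $\Delta_W$. Since $\epsilon$ is arbitrary, (b) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}

We now have $\Sigma=[1,2]$ and $\rho_1(\sigma)=\sigma$. We first construct sharp thresholds by the alternating amplification used in~\cite{Am}. Let $\varsigma:=(-1)^{k-1}$.

\begin{lemma}\label{lem:threshold}
For every integer $M\ge2$ and every $\theta\in[1,2]$, there is a gate $\phi_\theta$ of depth $k-1$ and size at most $e^{3kM}$ such that:
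\begin{enumerate}
\item[(i)] if $d:=\varsigma(\sigma-\theta)\ge0$, then $\phi_\theta(\sigma)\le\exp\big(-M-\min\{(M/2)^kd,\ M/2\}\big)$;
\item[(ii)] if $|\sigma-\theta|\le(11M)^{-k}$, then $\phi_\theta(\sigma)\ge e^{-M-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x>0$, let $\nu(x):=-\log(1-e^{-x})$. We have $e^{-x}\le\nu(x)\le1/(e^x-1)=-\nu'(x)$. Hence $(\log\nu)'\le-1$ everywhere, and $(\log\nu)'\ge-2$ on $[1,\infty)$. Define
$$\alpha_1(\sigma):=M\sigma/\theta,\qquad\alpha_{j+1}(\sigma):=n_j\,\nu(\alpha_j(\sigma)),\qquad n_j:=\big\lceil M/\nu(\alpha_j(\theta))\big\rceil .$$
By induction, $M\le\alpha_j(\theta)\le M+1$ and $n_j\le Me^{M+1}+1\le e^{3M}$. Since $e^{-\alpha_{j+1}}=(1-e^{-\alpha_j})^{n_j}$, the function $\phi_\theta:=e^{-\alpha_k}$ is a gate of the stated depth and size. The $\alpha_j$ are alternately increasing and decreasing, so $\alpha_k$ increases with $\varsigma\sigma$.

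Put $x_j:=|\alpha_j(\sigma)-\alpha_j(\theta)|$. Then $x_1\ge M|\sigma-\theta|/2$, and the upper bound on $(\log\nu)'$ gives
$$x_{j+1}\ge M(1-e^{-x_j})\ge(M/2)\min\{x_j,1\}.$$
Thus $x_k\ge\min\{(M/2)^k|\sigma-\theta|,M/2\}$, which proves (i).

Also $x_1\le M|\sigma-\theta|$. If $x_j\le1$, the lower bound on $(\log\nu)'$ gives
$$x_{j+1}\le(M+1)(e^{2x_j}-1)\le11Mx_j.$$
Under the assumption of (ii), it follows that $x_k\le1$, and so $\alpha_k(\sigma)\le M+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
{\em Upper bound.} We sweep a threshold across the interval. Each chain relaxes to its target as the threshold passes it, and is hardly affected afterwards. Put
$$\eta:=\epsilon^2,\qquad M:=\big\lceil C_1\big(L\epsilon^{-1}\log(1/\epsilon)\big)^{1/k}\big\rceil,\qquad h:=(11M)^{-k},$$
where $C_1\ge1$ is fixed below. If $\epsilon_0$ is small, then $M$ exceeds any prescribed constant multiple of $\log(1/\eta)$. Let $\theta_0,\ldots,\theta_{1/h}$ be the grid of spacing $h$ in $[1,2]$, ordered so that $\varsigma\theta_a$ decreases.

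For each $a$, define integers
$$g^a_i:=\big\lceil\eta^{-1}(\pi_i(\theta_a)+\eta)^{-1}\big\rceil\in[1,2\eta^{-2}],\qquad i\in W.$$
Write $Q_a:=Q_{g^a}$ and $q_a:=q_{g^a}$. Then $\|Q_a\|\le C\eta^{-2}$ and $\|q_a-\pi(\theta_a)\|\le C\eta$. Choose $t_*$ with $1\le t_*\le C\log(1/\eta)$ such that the bound in Lemma~\ref{lem:mix} is at most $\eta$ for $t\ge t_*$. Let
$$B_a:=\prod_{ij}(I+\phi_{\theta_a}A_{ij})^{c_{ij}g^a_i},\qquad R:=\lceil t_*e^{M+2}\rceil\le8t_*e^M .$$
We gather all mass at a vertex of $W$ and then apply the stages $B_0^R,B_1^R,\ldots,B_{1/h}^R$. Each $1-\phi_{\theta_a}$ is a gate of depth $k$. By Theorem~\ref{thm:gates} and Lemma~\ref{lem:real}, the whole product is a word of size at most $Ch^{-1}R\eta^{-2}e^{3kM}\le e^{CM}$.

Fix $\sigma$, and let $a_0$ be the first index with $\varsigma(\sigma-\theta_{a_0})\ge0$. Then $|\sigma-\theta_{a_0}|\le h$. All we use about the earlier stages is that they preserve $\Delta_W$. Put $t_a:=R\phi_{\theta_a}(\sigma)$ and $\gamma:=22^{-k}$. By Lemma~\ref{lem:threshold},
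\begin{equation}\label{eq:times}
t_{a_0}\ge t_*,\qquad t_{a_0+j}\le8t_*e^{-\min\{\gamma j,\,M/2\}}\quad(j\ge0).
\end{equation}
For $a\ge a_0$ we have $\phi_{\theta_a}(\sigma)\le e^{-M}$. By~\eqref{eq:tele} and~\eqref{eq:prod}, replacing all these stages by $e^{t_aQ_a}$ causes a total error of at most
$$Ch^{-1}t_*\eta^{-4}e^{-M}\le\eta.$$

We now follow the flows $e^{t_aQ_a}$. After stage $a_0$, the distribution is within $\eta$ of $q_{a_0}$. Stage $a$ fixes $q_a$ and does not increase distances, and $\|q_a-q_{a-1}\|\le Lh+C\eta$. After stage $a_0+j$, the distribution is therefore within $C(j+1)(Lh+\eta)$ of $\pi(\sigma)$. On the other hand, \eqref{eq:duh} and~\eqref{eq:times} show that all stages after $a_0+j$ together move it by at most
$$Ct_*\eta^{-2}\big(e^{-\gamma j}+h^{-1}e^{-M/2}\big).$$
This is at most $\eta$ for some $j\le C\log(1/\eta)$. If fewer than $j$ stages remain after $a_0$, the first estimate alone applies. In both cases the final error is at most $C(Lh+\eta)\log(1/\eta)$.

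Since $Lh\le C_1^{-k}\epsilon/\log(1/\epsilon)$, this error is at most $\epsilon/2$ when $C_1$ is large and $\epsilon_0$ is small. Lemma~\ref{lem:real}, with tolerance $\epsilon/2$, now gives an input that satisfies~\eqref{eq:reset} and has effort at most $e^{CM}$.

{\em Lower bound.} Write $W=\{w_1,\ldots,w_m\}$. Put $\zeta:=2^{m+1}m!\,\epsilon$ and $\sigma_a:=1+2(a-1)\zeta/L$ for $1\le a\le m$. Let $\pi$ be affine between consecutive points $\sigma_a$ and constant after $\sigma_m$, with
$$\pi(\sigma_1)=e_{w_1}^\top,\qquad\pi(\sigma_a)=(1-\zeta)e_{w_1}^\top+\zeta e_{w_a}^\top\quad(a\ge2).$$
For small $\epsilon_0$, this is an $L$-Lipschitz profile on $[1,2]$. Suppose that $\|p\Phi_\sigma(u)-\pi(\sigma)\|\le\epsilon$ for some $p$ and all $\sigma$. We apply Theorem~\ref{thm:volume} with $\delta:=2m\zeta/L\le1$.

Divide the columns $w_2,\ldots,w_m$ of $Y$ by $\zeta$. The result differs entrywise by at most $\epsilon/\zeta$ from a triangular matrix with unit diagonal and entries in $[0,1]$. By the choice of $\zeta$, its determinant is at least $1/2$. Thus $|\det Y|\ge\zeta^{m-1}/2$. Also $y_{w_1}\le1$, and $y_{w_a}\le2\zeta$ for $a\ge2$.

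Let $J$ be the least integer with $(7/8)^J\le\zeta^{m-1}/4$. Then $J\le C\log(1/\epsilon)$ and $2^{-J}\le\zeta$, so the product in~\eqref{eq:volume} is at most $2(3\zeta)^{m-1}$. Theorem~\ref{thm:volume} therefore forces $C_0\delta J(\log\tau)^k\ge3^{1-m}/8$. In other words,
$$\big(\log\max\{2^J,3|u|\}\big)^k\ge\frac{cL}{\epsilon\log(1/\epsilon)}.$$
For small $\epsilon_0$, the right-hand side exceeds $(J\log2)^k$, so the maximum equals $3|u|$. The lower bound follows after decreasing $c$.
\end{proof}

\section{Conclusions}

We have characterized the sets of states onto which the infinite ensemble~\eqref{eq:sys} can be steered by nonnegative inputs. When the digraph is strongly connected and the parameterization functions separate points, exactly one state has to be given up. For a scalar gain, the number $k$ of states given up fixes the exponent $1/k$ in the logarithm of the effort. The topology affects only the constants.

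Several questions remain open. The two bounds of Theorem~\ref{thm:cost} agree in $L$, but differ by a power of $\log(1/\epsilon)$. Theorem~\ref{thm:volume} holds for any number of gains, whereas the sweep in the upper bound uses the order of the interval. We have therefore not determined the cost for parameter spaces of higher dimension. Finally, our constructions use the same parameterization functions on every edge. We do not know how many buffer states are needed when different edges carry different functions.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Scan the indices forward, and close a block as soon as the sum of its $\chi_t$ reaches $1/(2N^2)$. Any leftover indices form the last block. This gives (i). A composition of maps between sets of $N$ elements is injective only if every factor is, and $\prod_t(1-\chi_t)\le e^{-\sum_t\chi_t}$. This gives (ii).

For (iii), let $K$ be a block with its last index removed, so that $\sum_{t\in K}\chi_t<1/(2N^2)$. By the product rule, it suffices to show that $|D_K|\le3NP_K$.

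{\em Each step is close to a bijection.} Fix $t\in K$. For each $x$, choose $b_t(x)$ with $P_t(x,b_t(x))\ge1/N$. By~\eqref{eq:overlap}, for $x'\ne x$ we have $P_t(x,b_t(x'))\le N\chi_t<1/N$. Hence $b_t$ is a bijection, and $1-P_t(x,b_t(x))\le\kappa_t:=N^2\chi_t$. Relabel the sets $S_t$ successively so that every $b_t$ is the identity. Note that $\sum_{t\in K}\kappa_t\le1/2$.

{\em The derivative is controlled by the number of jumps.} Let $X$ be the Markov chain with transition matrices $P_t$, $t\in K$, started at $x$. Let $X_{\rm end}$ be its final state and $\mathcal J$ its number of changes of state. Differentiating the probability of each path gives
$$D_K(x,y)=\EE\Big[1_{\{X_{\rm end}=y\}}\sum_{t\in K}\frac{\dot P_t(X_{t-1},X_t)}{P_t(X_{t-1},X_t)}\Big].$$
At a jump, the ratio has absolute value at most $1$. At any other step it has absolute value at most $\kappa_t/(1-\kappa_t)\le2\kappa_t$, because $\dot P_t$ has zero row sums. Therefore
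\begin{equation}\label{eq:jumps}
|D_K(x,y)|\le\EE\big[(\mathcal J+1)1_{\{X_{\rm end}=y\}}\big].
\end{equation}

{\em Loop erasure.} A route consists of distinct states $x=x_0,\ldots,x_j=y$ and times $t_1<\cdots<t_j$ in $K$. Its weight is $\prod_iP_{t_i}(x_{i-1},x_i)$. When $x=y$, the only route has $j=0$ and weight $1$. Let $\Gamma$ be the total weight of all routes. The probability that the chain makes exactly the jumps of a given route is at least its weight times $\prod_t(1-\kappa_t)$, and this product is at least $1/2$. Hence $\Gamma\le2P_K(x,y)$.

Realize the chain by independent random maps $U_t$ with means $P_t$. Say that a route occurs if $U_{t_i}(x_{i-1})=x_i$ for all $i$. The probability of this event is the weight of the route. If $X_{\rm end}=y$, then erasing the loops of the path produces a route that occurs. Moreover, $\mathcal J$ is at most the number of indices $t$ for which $U_t$ is not the identity. Given that a particular route occurs, the expectation of this number is at most
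$$N-1+N\sum_{t\in K}\kappa_t\le\frac{3N}{2}-1.$$
Summing over routes in~\eqref{eq:jumps}, we obtain $|D_K(x,y)|\le(3N/2)\Gamma\le3NP_K(x,y)$.
\end{proof}

\end{document}
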